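# Distributed Support Recovery in General Sparse Models under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are split among machines that can each send few bits, a natural way to find the relevant variables of a sparse model is to let every machine nominate a short list of them. We prove that this is essentially optimal, for any link function, noise distribution and order of interaction, provided the irrelevant covariates are i.i.d. Let $p(b)$ be the probability that the best list of $b$ coordinates, computed from the data of one machine, contains an informative part of the support. For any fixed model, every interactive protocol with $b$ bits per machine needs order $1/p(b)$ machines, and a scheme that nominates and verifies lists matches this up to logarithmic factors. Evaluating $p(b)$ gives exact exponents for generalized linear models, a discontinuous phase transition in linear regression with growing sparsity, and the optimal tradeoff for finding a correlated pair of coordinates.

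**Keywords:** communication complexity, support recovery, list decoding, high-dimensional.

## 1. Introduction

Large datasets are often held by many devices whose links to a fusion center are slow or costly. If only $K$ of $d$ variables matter, one would like each device to send far fewer than $d$ bits. Fonseca and Nadler (2023) showed that this is possible in sparse linear regression. In their scheme, machines send the indices of a few large debiased lasso coefficients, and the center selects the support by voting. Following Acharya et al. (2019), they pose the problem of characterizing when the support can be recovered with sublinear communication. They also raise the cases of non-Gaussian data, sparse $M$-estimation and sparse covariance estimation.

One question underlies these problems. A message may be a list of indices, but it may also be a sketch, a quantized gradient, or one step in a long conversation. Can any of these do substantially better than a list?

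We study this question for samples $(Y,X_1,\dots,X_d)$ such that, for an unknown injection $\iota:[K]\to[d]$,

$$
(Y,X_{\iota(1)},\dots,X_{\iota(K)})\sim P, \tag{1}
$$

while the other covariates are i.i.d. with law $Q$ and independent of these variables. The task is to find the support $\iota([K])$. The response $Y$ may be absent, as in covariance problems.

Let $M^*(b)$ be the least number of machines with which some interactive protocol recovers the support, when each machine holds $n$ samples and sends $b$ bits. In Section 4 we define the *capture probability* $p(b)$, which involves one machine and no communication, and present a scheme based on it. Our main result, in Section 5, is that for every fixed identifiable model, all $n$ and all $b\ge C\ln d$,

$$
\frac{c}{p(b)}\le M^*(b)\le \frac{C(\ln d)^{K+2}}{p(b)} .
$$

Theorems 1 and 2 also allow the model to vary with $d$. For interactions of bounded order, their loss is polynomial in $K$.

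We then compute the exponent of $M^*(d^\beta)$ in three settings.

- Theorem 3 gives a formula for all fixed models in which single variables are informative, including generalized linear models.
- Theorem 4 treats linear regression with $K\to\infty$ and $n\asymp K\ln d$. At high signal-to-noise ratio (SNR), an arbitrarily small relative decrease in $n$ can raise the number of machines from $d^{o(1)}$ to nearly $d/b$.
- Theorem 5 treats a Gaussian pair with constant correlation. When $n$ is small, voting for the most likely pairs is worse than the optimal scheme by a power of $d$.

Section 6 discusses limitations. All proofs are in the Appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$, $X_T=(X_j)_{j\in T}$ and $x_+=\max(x,0)$. The squared Hellinger distance is $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, so the total variation distance is at most $h$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. Budgets such as $d^\beta$ are rounded down.

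## 2. Review of previous works

Averaging debiased lasso estimates attains centralized rates with at least $d$ bits per machine (Lee et al., 2017; Battey et al., 2018). Sublinear voting schemes were analyzed by Amiraz et al. (2022) for normal means and by Fonseca and Nadler (2023) for linear regression. Both give sufficient conditions only. Without communication constraints, general models of the form (1) were studied by Aksoylar et al. (2017) and Scarlett and Cevher (2017).

Communication or memory lower bounds for sparse means and linear regression were proved by Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016). Dagan and Shamir (2018) obtained tight bounds for finding correlated coordinates when the correlation is polynomially small in $d$, and left the remaining range open. Garg et al. (2026) treat planted structures with a bounded averaged likelihood ratio, and their bounds are nearly tight for logarithmic memory. Branching program methods give one-pass memory bounds for sparse parities (Kol et al., 2017) and non-Gaussian component analysis (Pensia et al., 2026). We know of no earlier characterization that covers general sparse models and all budgets.

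Our proof uses the Hellinger inequality of Jayram (2009) and Braverman et al. (2016) to pass from a protocol to a single message. The new step is Lemma 3, which bounds the value of any message by the success probability of a list, with no boundedness or moment condition on the likelihood ratio. It rests on a moment bound proved by Rudin's (1960) counting argument. The link between such moments and dense sub-boxes comes from Blei's theory of combinatorial dimension; see Blei and Janson (2004).

Lemma 3 may be viewed as a weighted form of the level-$k$ inequality (O'Donnell, 2014), and is similar in spirit to presampling in cryptography (Unruh, 2007). The stagewise structure of our scheme parallels the leap complexity of Abbe et al. (2023).

## 3. Background on sparse models and protocols

All variables take values in standard Borel spaces, and $d\ge3K$. We are given $Q$ and a finite family $\mathcal P$ of laws $P$, each absolutely continuous with respect to $P_Y\otimes Q^K$. An *instance* is a pair $\theta=(P,\iota)$, with support $S_\theta=\iota([K])$. Each machine holds $n$ independent samples, whose joint law is denoted $\mathbb P_\theta$.

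Let $R_\theta^T$ be the law of one sample of $(Y,X_T)$. Suppose that a set $J\subsetneq S_\theta$ has already been found. A set $T\subseteq[d]\setminus J$ is *informative given $J$* if

$$
R_\theta^{J\cup T}\ne R_\theta^J\otimes Q^T .
$$

Supersets of informative sets are informative, and $T$ is informative exactly when $T\cap S_\theta$ is. Hence a minimal informative set lies inside the support.

The family has *order* $k\in[K]$ if, for all $\theta$ and $J\subsetneq S_\theta$, every subset of $S_\theta\setminus J$ of size $\min(k,K-|J|)$ is informative given $J$. Every family with identifiable support has order $K$. Linear and logistic regression with i.i.d. Gaussian covariates have order 1. A correlated pair has order 2, and a noisy parity of $K$ random signs has no order below $K$.

A *protocol* is run on a public blackboard, with public and private randomness. At each step the board determines which machine writes the next bit, and the final board determines the output. The number of rounds is unlimited, but each machine writes at most $b$ bits in total. This includes all schemes with a fusion center. We define $M^*(b)$ as the least number of machines for which some protocol outputs $S_\theta$ with probability at least $2/3$ for every $\theta$.

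## 4. Distributed support recovery by shortlists

A *state* is a pair $(J,R)$ with $|J|<K$ for which

$$
\Theta(J,R)=\{\theta: J\subset S_\theta,\ R_\theta^J=R\}
$$

is nonempty. It records the variables found so far and their joint law with the response. A *shortlist* of size $b$ is a set $V\subseteq[d]\setminus J$ with $|V|\le b$, chosen by a randomized rule from the data of one machine. The *capture probability* is

$$
p(b)=\min_{(J,R)}\ \sup_{V}\ \min_{\theta\in\Theta(J,R)}\ \mathbb P_\theta(V\text{ is informative given }J), \tag{2}
$$

where the supremum is over shortlist rules of size $b$.

Our scheme collects enough shortlists for one of them to be informative, and checks each on fresh data.

**Algorithm 1.** *Input:* list size $b$, order $k$, integers $M_1,M_2$.

1. Set $J=\emptyset$. Identify $R=R_\theta^\emptyset$ from one quantized response sent by each of $M_2$ machines.
2. While $|J|<K$, perform the following steps.
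   - **Nomination.** Each of $M_1$ new machines sends a shortlist $V$. It uses a rule that succeeds with probability at least $p(b)/2$ throughout $\Theta(J,R)$.
   - **Verification.** For each $V$, each of $M_2$ new machines sends one quantized sample of $(Y,X_J,X_V)$. The center identifies $R_\theta^{J\cup T}$ for all $T\subseteq V$ with $|T|\le k$.
   - **Update.** The center picks a smallest informative set $T$ among these, and moves to $(J\cup T,R_\theta^{J\cup T})$. It stops if there is none.
3. Return $J$.

Every machine speaks at most once, and there are at most $2K+1$ rounds.

## 5. Theoretical results

We use two assumptions. The second is needed only to analyze Algorithm 1.

**Assumption 1.** The family $\mathcal P$ has order $k$.

**Assumption 2.** There are $q$-bit quantizers for the response and for a covariate such that, whenever $|T|<2K$, any two distinct laws $R_\theta^T,R_{\theta'}^T$ are at total variation distance at least $\delta$ after quantization.

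If $Q$ and $\mathcal P$ do not depend on $d$, Assumption 2 holds automatically with constant $q$ and $\delta$. Indeed, up to renaming coordinates there are finitely many pairs of laws, and each pair differs on a measurable rectangle. We put $H=\ln|\mathcal P|+K\ln(2K)$.

**Theorem 1.** *Under Assumption 1, for all $n,b\ge1$,*

$$
M^*(b)\ge \frac{c}{(8K)^{2k+2}\,p(kb)} .
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $b\ge k$.*

*(a) For suitable $M_1,M_2$, Algorithm 1 recovers the support with probability at least $1-1/d$. It uses at most $(b+K)\max(q,\lceil\log_2d\rceil)$ bits per machine, and its number of machines is at most*

$$
\frac{CK(H+k\ln d)\ln d}{\delta^{2}\,p(b)} .
$$

*(b) If $k=1$ and $n\ge CH/\delta^2$, a variant achieves the same with $Cb(H+\ln d)$ bits per machine and $CK(\ln d)^2/p(b)$ machines.*

Part (b) has no loss in $\delta$. For bounded $K$ and $|\mathcal P|$ it covers the weak signal scaling $\delta^2\asymp(\ln d)/n$ of Fonseca and Nadler (2023), however large $n$ is.

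**Corollary 1.** *(a) Let $Q$ and $\mathcal P$ be fixed, with order $k$. There are $c,C$, depending only on them, such that for all $n$ and all $b\ge C\ln d$,*

$$
c/p(b)\le M^*(b)\le C(\ln d)^{k+2}/p(b).
$$

*(b) Let Assumptions 1 and 2 hold with $k$ bounded and $K,q,H,1/\delta\le d^{o(1)}$. Then $M^*(d^\beta)=d^{o(1)}/p(d^\beta)$ for every fixed $\beta>0$.*

**Remark 5.1.** With $n=1$, the bounds in part (a) also describe the sample size needed by streaming algorithms that keep $b$ bits between samples and make a bounded number of passes. Such an algorithm yields a protocol in which each sample is a machine that writes $O(b)$ bits. Conversely, Algorithm 1 runs in one pass with lists of size $cb/\ln d$, by storing one list and its verification data at a time.

### 5.1. Models of order one

For $J\subsetneq S_\theta$ and nonempty $A\subseteq S_\theta\setminus J$, consider testing $R_\theta^J\otimes Q^A$ against $R_\theta^{J\cup A}$ from $n$ samples. Let $\Gamma_{\theta,J,A}(\varepsilon)$ be the largest power of a randomized test whose level, conditional on the samples of $(Y,X_J)$, is at most $\varepsilon$. With $\ell$ the likelihood ratio of one sample, define for $\alpha>1$

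$$
I_\alpha(\theta,J,A)=\frac{\alpha}{\alpha-1}\ln \mathbb E\Big[\Big(\int \ell(Y,X_J,x)^\alpha\,dQ^A(x)\Big)^{1/\alpha}\Big].
$$

In regression models this is the $\alpha$-mutual information of Sibson (1969). Below, an expression with the factor $1-1/\alpha$ is read as zero at $\alpha=1$.

**Theorem 3.** *Let $\mathcal P$ have order 1, and put $\Gamma^*(b)=\min_{\theta,J}\max_A\Gamma_{\theta,J,A}(b/d^{|A|})$. With constants depending only on $K$ and $|\mathcal P|$,*

$$
c\,\Gamma^*(b)\le p(b)\le C(\ln d)^K\,\Gamma^*(b). \tag{3}
$$

*If $Q$ and $\mathcal P$ are fixed, $n/\ln d\to\nu\in(0,\infty)$ and $\beta\in(0,1)$, then*

$$
\frac{\ln M^*(d^\beta)}{\ln d}\to\max_{\theta,J}\ \min_{A}\ \sup_{\alpha\ge1}\Big(1-\frac1\alpha\Big)\big(|A|-\beta-\nu I_\alpha(\theta,J,A)\big).
$$

The maximum selects the hardest stage of the search, and the minimum selects the group of variables that is easiest to guess jointly. The supremum is a strong converse exponent of the type found by Arimoto (1973).

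### 5.2. Linear regression with growing sparsity

Let the covariates be i.i.d. $N(0,1)$, and let $Y=\sum_{j\in S}\pm\tau X_j+N(0,\sigma^2)$, with unknown signs. Fix the total SNR $s=K\tau^2/\sigma^2$.

**Theorem 4.** *Let $K\to\infty$, $K=d^{o(1)}$, $n/(K\ln d)\to\kappa\in(0,\infty)$ and $\beta\in(0,1)$. Put*

$$
\kappa^*=\frac{2}{\ln(1+s)},\qquad r=\frac{\kappa s}{2(1+s)} .
$$

*Then*

$$
\frac{\ln M^*(d^\beta)}{\ln d}\to
\begin{cases}
\big(\sqrt{1-\beta}-\sqrt r\big)_+^2, & \kappa<\kappa^*,\\[2pt]
0,&\kappa>\kappa^*.
\end{cases}
$$

The value $\kappa^*$ is the all-or-nothing threshold of a single machine (Reeves et al., 2019). Below it, the exponent has the same shape as the voting guarantee of Fonseca and Nadler (2023), but the effective noise variance is $\sigma^2+K\tau^2$. This exponent is attained by thresholding marginal correlations, so no local estimator and no amount of interaction improves it.

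At $\kappa=\kappa^*$ we have $r=s/((1+s)\ln(1+s))$, which tends to zero as $s\to\infty$. At high SNR the exponent therefore jumps from nearly $1-\beta$ to zero.

### 5.3. Finding a correlated pair

Now let there be no response, and let $X$ be centered Gaussian with unit variances. One unknown pair of coordinates has a fixed correlation $\rho\in(0,1)$, and all other correlations vanish. For $1<\alpha<1+1/\rho$, the Rényi divergence of this pair from an independent pair is

$$
D_\alpha=-\frac12\ln(1-\rho^2)-\frac{\ln\big(1-(\alpha-1)^2\rho^2\big)}{2(\alpha-1)},
$$

and it is infinite for larger $\alpha$.

**Theorem 5.** *Let $n\ge1$, $n/\ln d\to\nu\in[0,\infty)$ and $\beta\in(0,1)$. Put*

$$
E=\sup_{1\le\alpha<1+1/\rho}\Big(1-\frac1\alpha\Big)(2-\beta-\nu D_\alpha).
$$

*Then*

$$
\frac{\ln M^*(d^\beta)}{\ln d}\to\min\Big\{\frac{2(1-\beta)}{1+\rho},\ E\Big\}.
$$

A machine that votes for $b=d^\beta$ pairs, using its own data, names the correct one with probability at most $d^{-E+o(1)}$. As $\nu\to0$, $E$ tends to $(2-\beta)/(1+\rho)$. Thus for small $\nu$, voting for pairs loses a power of $d$.

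The optimal rule in that range lists the coordinates that are largest in a single sample. This is a form of locality-sensitive hashing, and $2/(1+\rho)$ is the exponent in the running time of Dubiner's (2010) bucketing algorithm. By Remark 5.1, the streaming sample complexity with $b=d^\beta$ bits is $(d/b)^{2/(1+\rho)+o(1)}$. This determines the exponent at constant correlation, which is part of the range left open by Dagan and Shamir (2018).

## 6. Summary and Discussion

For the models in (1), the number of machines required by the best interactive protocol is determined by a list decoding problem on one machine. Designing a protocol thus reduces to choosing a list. The best list may come from marginal scores, from a joint search over several variables, or from hashing.

The results have limitations. The irrelevant covariates must be i.i.d. with known law, so general correlated designs are not covered. The gap between Theorems 1 and 2 is polynomial in $d$ when $K$ is polynomially large, or when $\delta$ is polynomially small and Theorem 2(b) does not apply. Finally, an optimal list may be expensive to compute.

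## Appendix A. Auxiliary Lemmas

The first lemma is Lemma 2 of Braverman et al. (2016), which follows from Jayram (2009).

**Lemma 1.** *Consider a protocol with independent inputs, and two input laws $\mu_0,\mu_1$. Let $\Pi_0$ and $\Pi_1$ be the laws of the board when all inputs follow $\mu_0$ and $\mu_1$, respectively. Let $\Pi^{(i)}$ be its law when machine $i$ follows $\mu_1$ and the others follow $\mu_0$. Then*

$$
h^2(\Pi_1,\Pi_0)\le C\sum_i h^2(\Pi^{(i)},\Pi_0).
$$

The remaining lemmas are proved in Appendix C.

**Lemma 2.** *Let $z_j$ be independent and uniform on the complex unit circle, and put $z_A=\prod_{j\in A}z_j$. For finitely many sets $A_i$ of size at most $k$, weights $v_i\ge0$, reals $\alpha_i$ and an integer $b\ge1$,*

$$
\Big(\mathbb E\Big|\sum_i\alpha_i\sqrt{v_i}\,z_{A_i}\Big|^{2b}\Big)^{1/b}\le\Big(\sum_i\alpha_i^2\Big)\max_{|V|\le kb}\sum_{i:A_i\subseteq V}v_i .
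$$

Fix a state $(J,R)$. Write the data of one machine as $Z=(Z_0,(Z_j)_{j\in[d]\setminus J})$, where $Z_0$ holds the $n$ samples of $(Y,X_J)$ and $Z_j$ is column $j$. Under the *null law* $\mathbb P_0$ these are independent, with $Z_0\sim R^n$ and $Z_j\sim Q^n$. For $\theta\in\Theta(J,R)$ put

$$
S'_\theta=S_\theta\setminus J,\qquad L_\theta=\frac{d\mathbb P_\theta}{d\mathbb P_0},\qquad L_{\theta,T}=\mathbb E_0[L_\theta\mid Z_0,Z_T].
$$

Then $L_\theta$ depends only on $Z_0$ and $Z_{S'_\theta}$, and $L_{\theta,\emptyset}=1$. A set $T$ is informative exactly when $L_{\theta,T}$ is not almost surely 1.

**Lemma 3.** *Let Assumption 1 hold and let $\pi$ be a prior on $\Theta(J,R)$. Suppose that, on average over $\pi$, every shortlist of size $kb$ is informative with probability at most $p$. If a function $m(Z)$ takes at most $2^b$ values and has laws $\mu_\theta,\mu_0$ under $\mathbb P_\theta,\mathbb P_0$, then*

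$$
\mathbb E_\pi\, h^2(\mu_\theta,\mu_0)\le3(8K)^{2k+2}\,p .
$$

Let $L^*$ be the decreasing rearrangement of $L_{\theta,A}$ on $(0,1]$, conditional on $Z_0$. By the Neyman–Pearson lemma, for $\varepsilon\le1$,

$$
\Gamma_{\theta,J,A}(\varepsilon)=\mathbb E\int_0^\varepsilon L^*(t)\,dt .
$$

In particular $\Gamma$ is nondecreasing and concave. The function $\Lambda(Z_0)=\varepsilon^{-1}\int_0^\varepsilon L^*$ is at least $L^*(\varepsilon)$, so

$$
\mathbb P_\theta(L_{\theta,A}>\Lambda)\le\Gamma_{\theta,J,A}(\varepsilon)=\varepsilon\,\mathbb E\Lambda . \tag{4}
$$

We say that a test *fires* when it rejects the null.

**Lemma 4.** *(a) Consider finitely many tests, each reading $Z_0$ and a nonempty set of at most $K$ columns. Suppose their levels conditional on $Z_0$ sum to at most $b$. Then there is a shortlist rule of size $b$ with the following property. If, under $\theta$, a test whose columns lie in $S'_\theta$ fires with probability $\gamma$, the shortlist meets $S'_\theta$ with probability at least $\gamma/(6K)$.*

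*(b) For every $\theta$ and $J\subsetneq S_\theta$,*

$$
p(b)\le4\sum_{\emptyset\ne A\subseteq S'_\theta}\Gamma_{\theta,J,A}(\varepsilon_A),\qquad \varepsilon_A=b\Big(\frac{6K\ln d}{d}\Big)^{|A|}.
$$

The next lemma is a conditional form of the exponents of Arimoto (1973) and Han and Kobayashi (1989). We write $\Gamma_n$ for $\Gamma_{\theta,J,A}$ to show the sample size.

**Lemma 5.** *(a) For all $\alpha>1$, $\Gamma_n(\varepsilon)\le(\varepsilon e^{nI_\alpha})^{1-1/\alpha}$.*

*(b) For a fixed testing problem, if $-n^{-1}\ln\varepsilon_n\to x>0$, then*

$$
-n^{-1}\ln\Gamma_n(\varepsilon_n)\to\sup_{\alpha\ge1}(1-1/\alpha)(x-I_\alpha).
$$

**Lemma 6.** *Let $x_1,\dots,x_N,y_1,\dots,y_N$ be i.i.d. with law $\mu$, where $N\ge3$ and $1\le b\le N$. Let $\psi(x,y)\in[0,1]$. Let $B$ be the supremum of $\iint\psi(x,y)f(x)g(y)\,d\mu\,d\mu$ over $[0,1]$-valued $f,g$ with means at most $b/N$. Then*

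$$
\mathbb E\max_{|U|,|V|\le b}\sum_{u\in U,\,v\in V}\psi(x_u,y_v)\le C(N^2B+b\ln^3N).
$$

## Appendix B. Proofs of Theoretical Results

**Proof of Theorem 1.** Take a state attaining the minimum in $p(kb)$. By the minimax theorem, there is a prior $\pi$ on the finite set $\Theta(J,R)$ under which every shortlist of size $kb$ is informative with probability at most $p(kb)$. Such priors form a convex set that is invariant under permutations of $[d]\setminus J$, so we may take $\pi$ invariant. Then $S_\theta$ is uniform over at least $d-K+1\ge3$ sets.

Consider a successful protocol with $M$ machines. Let $\Pi_\theta,\Pi_0$ be the laws of its board under $\mathbb P_\theta,\mathbb P_0$. On null inputs the output does not depend on $\theta$, so it equals $S_\theta$ with average probability at most $1/3$. The average total variation distance between $\Pi_\theta$ and $\Pi_0$ is thus at least $1/3$, and

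$$
\mathbb E_\pi h^2(\Pi_\theta,\Pi_0)\ge1/9 .
$$

Now give machine $i$ an input from $\mathbb P_\theta$, and give the others null inputs. Once their inputs and all randomness are fixed, the board is a function of the input of machine $i$ with at most $2^b$ values. Lemma 3 and the joint convexity of $h^2$ give

$$
\mathbb E_\pi h^2(\Pi_\theta^{(i)},\Pi_0)\le3(8K)^{2k+2}p(kb).
$$

By Lemma 1, $1/9\le CM(8K)^{2k+2}p(kb)$. ∎

**Proof of Theorem 2.** For $|T|<2K$ there are at most $|\mathcal P|(|T|+1)^K\le e^H$ candidates for $R_\theta^T$. For each pair of them, fix an event of the quantized sample whose probabilities differ by at least $\delta$. Given $N$ samples, select a candidate whose probabilities of all these events are within less than $\delta/2$ of the empirical frequencies. There is at most one. By Hoeffding's inequality, this identification fails with probability at most

$$
2\exp(2H-N\delta^2/2). \tag{5}
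$$

(a) Take $M_1=\lceil6\ln d/p(b)\rceil$. In any stage, the probability that no shortlist is informative is at most $d^{-3}$. By Assumption 1, an informative set contains an informative subset of size at most $k$. So if some shortlist is informative and all identifications are correct, the stage adds a nonempty part of the support to $J$.

A uniformly random $k$-set shows that $p(b)\ge d^{-k}$. Hence the number of identifications is at most $1+KM_1d^k\le d^{Ck}$. Taking $M_2=\lceil C(H+k\ln d)/\delta^2\rceil$ in (5) bounds the total failure probability by $1/d$. The scheme uses at most $M_2+KM_1(1+M_2)$ machines, and their messages have the stated length.

(b) Let each verifying machine carry out the identifications on its own $n$ samples and send the indices of the selected candidates. This takes $O(bH)$ bits. By (5), each answer is correct with probability at least $2/3$. The center takes a majority over $M_2=\lceil C\ln d\rceil$ machines, and the rest is as in (a). ∎

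**Proof of Corollary 1.** Let $k\le b\le b'$. A uniform $b$-subset of a $b'$-set contains a given set of at most $k$ of its elements with probability at least $(b/(kb'))^k$. Therefore

$$
p(b)\le p(b')\le(kb'/b)^k\,p(b). \tag{6}
$$

For a budget of $b$ bits, apply Theorem 1, and apply Theorem 2(a) with list size $\lfloor b/\max(q,\lceil\log_2d\rceil)\rfloor-K$. Both claims follow from (6). ∎

**Proof of Theorem 3.** The upper bound in (3) follows from Lemma 4(b) and the concavity of $\Gamma$.

For the lower bound, fix a state. For each nonempty $A$ and each distinct law $R_\theta^{J\cup A}$ with $\theta\in\Theta(J,R)$ and $A\subseteq S'_\theta$, take the optimal test of conditional level at most $b/(Ke^Hd^{|A|})$. These levels sum to at most $b$. Since $k=1$, any set meeting $S'_\theta$ is informative. Lemma 4(a) and concavity give $p(b)\ge\Gamma^*(b)/(6K^2e^H)$.

For a fixed family there are finitely many triples $(\theta,J,A)$ up to renaming coordinates. The limit follows from (3), Corollary 1(a), and Lemma 5(b) with $x=(|A|-\beta)/\nu$. ∎

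**Proof of Theorem 4.** The law $R_\theta^T$ is determined by the correlations of $Y$ with $X_j$, $j\in T$. Each is $0$ or $\pm\sqrt{s/(K(1+s))}$. Quantizing by signs thus gives $q=1$ and $\delta\ge c_s/\sqrt K$, with $c_s$ depending only on $s$. Also $k=1$ and $H=O(K\ln K)$. By Corollary 1(b), it suffices to find the exponent of $p(b)$ for $b=d^\beta$.

*Upper bound on $p(b)$.* Since $p(b)\le1$, we need only consider $\kappa<\kappa^*$ and $r<1-\beta$. Take $J=\emptyset$. For $|A|=a$, a Gaussian integral gives

$$
I_\alpha=\tfrac12\ln(1+\alpha s_a),\qquad s_a=\frac{sa}{K(1+s)-sa}.
$$

There are at most $K^a$ sets of size $a$. For any choice of $\alpha_a>1$, Lemmas 4(b) and 5(a) give

$$
p(b)\le4\sum_{a=1}^Kd^{-E_a+a\cdot o(1)},\qquad E_a=\Big(1-\frac1{\alpha_a}\Big)\Big(a-\beta-\frac{n\ln(1+\alpha_as_a)}{2\ln d}\Big),
$$

where $o(1)$ is uniform in $a$. Fix $\gamma>0$ so small that $r_\gamma=\kappa s/(2(1+s-s\gamma))<1-\beta$.

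For $a\le\gamma K$, take $\alpha_a=\sqrt{(1-\beta)/r_\gamma}$. Using $\beta\le a\beta$ and $\ln(1+x)\le x$,

$$
E_a\ge a\big[(\sqrt{1-\beta}-\sqrt{r_\gamma})^2-o(1)\big].
$$

For $a>\gamma K$, fix $\alpha_a=\alpha\in(1,\kappa^*/\kappa)$. The function $a\mapsto\ln(1+s_a)$ is convex and vanishes at zero, so

$$
\ln(1+\alpha s_a)\le\alpha\ln(1+s_a)\le\alpha(a/K)\ln(1+s).
$$

Hence $E_a/a$ is bounded below by a positive constant for large $d$. As $\gamma K\to\infty$, the sum of these terms is smaller than any fixed power of $d$. Letting $\gamma\to0$ yields $p(b)\le d^{-(\sqrt{1-\beta}-\sqrt r)^2+o(1)}$.

*Lower bound on $p(b)$.* Fix a state and put $t=K-|J|$. The law $R$ determines the coefficients on $J$. Let $e\in\mathbb R^n$ be the response vector minus the contribution of $J$.

For each $j\notin J$, let a test fire if $|\langle Z_j,e\rangle|/\|e\|>\sqrt{2\ln(d/b)}$. Its conditional level is at most $b/d$. For $j\in S'_\theta$, the variable $\langle Z_j,e\rangle/\|e\|$ is Gaussian given $Z_0$, with variance $1-o(1)$ and squared mean $\tau^2\|e\|^2/(\sigma^2+t\tau^2)^2$. With probability tending to one, this squared mean is at least $(2r-o(1))\ln d$. The power is therefore at least $d^{-(\sqrt{1-\beta}-\sqrt r)_+^2-o(1)}$, and Lemma 4(a) completes the case $\kappa<\kappa^*$.

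If $\kappa>\kappa^*$, use one test for each $t$-set and sign pattern, which fires when its likelihood ratio exceeds $(2d)^t$. By Markov's inequality, the conditional levels sum to at most 1. Under $\theta$, the true log-likelihood ratio has mean

$$
\frac n2\ln\Big(1+\frac{st}K\Big)\ge\frac{nt}{2K}\ln(1+s)=\Big(\frac\kappa{\kappa^*}+o(1)\Big)t\ln d .
$$

Its variance is $nst/(K+st)$, which is at most twice the mean. By Chebyshev's inequality the true test fires with probability tending to one, uniformly in $t$. Lemma 4(a) gives $p(b)\ge c/K$. ∎

**Proof of Theorem 5.** By Corollary 1(a), it suffices to find the exponent of $p(b)$ for $b=d^\beta$. Let $L(x,y)$ be the likelihood ratio of a pair of columns, and let $\Gamma_n$ be the corresponding optimal power. Here $I_\alpha=D_\alpha$.

*Upper bound on $p(b)$.* Take $J=\emptyset$, and place the two support coordinates uniformly in two disjoint blocks of size $N=\lfloor d/2\rfloor$. Let $\Lambda$ be as in (4) with $\varepsilon=b/d^2$. An informative list contains both coordinates, so

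$$
p(b)\le\Gamma_n(b/d^2)+N^{-2}\,\mathbb E_0\max_{|U|,|V|\le b}\sum_{u\in U,v\in V}\min\{L(Z_u,Z_v),\Lambda\},
$$

where $U,V$ range over subsets of the two blocks. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that $\iint Lfg\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Thus Lemma 6, applied to $\min(L,\Lambda)/\Lambda$, gives

$$
p(b)\le C(b/d)^{2/(1+\rho)}+C(\ln d)^3\,\Gamma_n(b/d^2).
$$

By Lemma 5(a), $\Gamma_n(b/d^2)\le d^{-E+o(1)}$.

The claim after the theorem about voting follows from the same bound. Given a rule that lists $b$ pairs, insert two columns at random positions among simulated null columns, and fire if that pair is listed. This test has level $O(b/d^2)$.

*Lower bound on $p(b)$.* It suffices to give rules that list both coordinates, since after deleting $J$ they serve every state.

For the first rule, choose $z$ with $\Pr(N(0,1)>z)=b/(4d)$. List the coordinates whose first sample exceeds $z$, if there are at most $b$. Both support coordinates exceed $z$ with probability

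$$
e^{-(1+o(1))z^2/(1+\rho)}=d^{-2(1-\beta)/(1+\rho)+o(1)}.
$$

Independently, at most $b-2$ other coordinates do so with probability at least $1/2$. If $\nu=0$, then $E=(2-\beta)/(1+\rho)$ and the proof is complete.

For the second rule, let $\nu>0$. Let $\varphi(x,y)$ be an optimal test of level $\eta=\sqrt b/d$ on $\lfloor n/2\rfloor$ samples. By Lemma 5(b), its power is $d^{-E/2+o(1)}$. Classify $y$ by whether its conditional level lies in $[0,\eta]$ or in $(t,2t]$, for $t=\eta,2\eta,4\eta,\dots$. Restrict $\varphi$ to the class carrying the most power, which loses a factor $O(\ln d)$. For the class $[0,\eta]$ put $t=\eta$. The restricted test has level at most $2t$ given $y$. By Markov's inequality, it has level at most $\eta/t$ given $x$.

Fire if $\varphi(x,y)$ fires on the first half of the samples and $\varphi(y,x)$ fires on the second half. This test has power $d^{-E+o(1)}$ and level at most $b/d^2$. Given either column, its level is at most $2\eta$.

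Apply it to all pairs, with independent coins. Given the support columns, the expected number of other firing pairs is at most $b+4d\eta\le5b$. So with conditional probability at least $1/2$, the firing pairs cover at most $22b$ coordinates. Listing these gives $p(22b)\ge d^{-E+o(1)}$, and (6) completes the proof. ∎

## Appendix C. Proofs of Auxiliary Lemmas

**Proof of Lemma 2.** Let $D$ be the maximum in the statement. Expand the $b$-th power of the sum into monomials in $z$. The coefficient of a monomial is $\sum\prod_{l=1}^b\alpha_{i_l}\sqrt{v_{i_l}}$, summed over the tuples $(i_1,\dots,i_b)$ that produce it.

No variable cancels in a product. Hence all sets $A_{i_l}$ in all these tuples lie inside the set of variables of the monomial, which has size at most $kb$. It follows that $\sum\prod_lv_{i_l}\le D^b$. By Cauchy–Schwarz, the squared coefficient is at most $D^b\sum\prod_l\alpha_{i_l}^2$. Distinct monomials are orthonormal, and summing over them gives $D^b(\sum_i\alpha_i^2)^b$. ∎

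**Proof of Lemma 3.** Let $G\le2$ be the supremum of $\mathbb E_\pi h^2(\mu_\theta,\mu_0)$ over all functions $m$ with at most $2^b$ values. By joint convexity, $G$ also bounds this quantity for random mixtures of such functions. Fix $m$. With $0/0=0$, put

$$
a_\theta(u)=\frac{\mu_\theta(u)-\mu_0(u)}{\mu_\theta(u)+\mu_0(u)}\in[-1,1],\qquad
\Delta=\mathbb E_\pi\sum_u\frac{(\mu_\theta(u)-\mu_0(u))^2}{\mu_\theta(u)+\mu_0(u)} .
$$

Then $\Delta=\mathbb E_\pi\mathbb E_0[a_\theta(m(Z))(L_\theta-1)]$, and

$$
\mathbb E_\pi h^2(\mu_\theta,\mu_0)\le\Delta\le2G,\qquad \mathbb E_\pi\sum_u\mu_0(u)a_\theta(u)^2\le\Delta . \tag{7}
$$

*Step 1: expansion over small informative sets.* Fix $\theta$ and let $t=|S'_\theta|$. The Hoeffding decomposition is

$$
L_\theta=\sum_{T\subseteq S'_\theta}g_T,\qquad g_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}L_{\theta,T'}.
$$

Here $g_\emptyset=1$, and $g_T=0$ for nonempty uninformative $T$. For disjoint $A,B\subseteq S'_\theta$ define

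$$
f_{A,B}=\sum_{T\subseteq B}g_{A\cup T}=\sum_{T\subseteq A}(-1)^{|T|}L_{\theta,(A\setminus T)\cup B}.
$$

Order $S'_\theta$, and group the informative sets $T$ by their shortest informative initial segment $A$. The group of $A$ sums to $f_{A,B}$, where $B$ consists of all elements of $S'_\theta$ after the last element of $A$. By Assumption 1, $|A|\le k$. Averaging over a uniformly random order gives

$$
L_\theta-1=\sum_{A,B}\omega(A,B)f_{A,B},\qquad 0\le\omega(A,B)\le\binom t{|B|}^{-1}.
$$

The bound holds because $B$ must be a final segment. Moreover, $\omega(A,B)=0$ unless $A$ is informative and $|A|\le k$.

Next, label the columns at random, independently of $\theta$ and $Z$. Draw $\xi$ uniformly from $[0,1]$ and *keep* each column independently with probability $\xi$. Then *mark* each remaining column independently with probability $1/(2K)$. Let $A_\theta$ and $B_\theta$ be the marked and the kept elements of $S'_\theta$. For $|A|\le k$,

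$$
\Pr(A_\theta=A,B_\theta=B)=\frac{(2K)^{-|A|}\big(1-\frac1{2K}\big)^{t-|A|-|B|}}{(t+1)\binom t{|B|}}\ge\frac1{c_0\binom t{|B|}},
$$

where $c_0=2(2K)^{k+1}$. Dividing $\omega$ by this probability gives a function $c_\theta\in[0,c_0]$ of the labels such that

$$
L_\theta-1=\mathbb E_{\rm labels}[c_\theta f_{A_\theta,B_\theta}].
$$

Call $\theta$ *active* if $c_\theta>0$. In that case $A_\theta$ is informative and has size at most $k$.

*Step 2: symmetrization.* Let $Z'_j$ be fresh null columns, and let $Z^T$ be $Z$ with $Z_j$ replaced by $Z'_j$ for $j\in T$. For active $\theta$ put

$$
D_\theta=\sum_{T\subseteq A_\theta}(-1)^{|T|}L_{\theta,A_\theta\cup B_\theta}(Z^T),\qquad
w_\theta=\sum_{T\subseteq A_\theta}L_{\theta,A_\theta\cup B_\theta}(Z^T),
$$

and set both to zero otherwise. Then $|D_\theta|\le w_\theta$. For active $\theta$, averaging $D_\theta$ over $Z'$ gives $f_{A_\theta,B_\theta}$.

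Exchanging $Z_j$ and $Z'_j$ at a marked $j$ leaves every $w_\theta$ unchanged. It changes the sign of $D_\theta$ if $j\in A_\theta$. Otherwise $j\notin S'_\theta$, and $D_\theta$ is unchanged.

Define

$$
F_u=\mathbb E_\pi[a_\theta(u)c_\theta D_\theta],\qquad W_u=\mathbb E_\pi[a_\theta(u)^2w_\theta],
$$

and note that $W_u=0$ implies $F_u=0$. From now on, $\mathbb E$ averages over $Z\sim\mathbb P_0$, the columns $Z'$ and the labels. By Step 1, $\Delta=\mathbb EF_{m(Z)}$. Cauchy–Schwarz gives

$$
\Delta^2\le\mathbb E\,W_{m(Z)}\cdot\mathbb E\max_u\frac{F_u^2}{W_u}. \tag{8}
$$

*Step 3: the first factor.* Consider the following random operation on $Z$. Draw the labels, retain the kept columns, retain each marked column with probability $1/2$, and resample all other columns from $Q^n$. The result $\tilde Z$ has law $\mathbb P_0$ under $\mathbb P_0$. Under $\mathbb P_\theta$ it has density

$$
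\mathbb E_{\rm labels}\Big[2^{-|A_\theta|}\sum_{T\subseteq A_\theta}L_{\theta,T\cup B_\theta}\Big].
$$

The average of $w_\theta$ over $Z'$ and the labels is at most $2^k$ times this density.

Let $\tilde\mu_\theta$ be the law of $m(\tilde Z)$ under $\mathbb P_\theta$. The operation does not depend on $\theta$, so $m(\tilde Z)$ is a mixture of functions of $Z$ with at most $2^b$ values. Hence $\mathbb E_\pi h^2(\tilde\mu_\theta,\mu_0)\le G$. Since $\tilde\mu_\theta\le2\mu_0+2(\sqrt{\tilde\mu_\theta}-\sqrt{\mu_0})^2$, (7) gives

$$
\mathbb E\,W_{m(Z)}\le2^k\,\mathbb E_\pi\sum_u\tilde\mu_\theta(u)a_\theta(u)^2\le6\cdot2^kG. \tag{9}
$$

*Step 4: the second factor.* Take $z_j$ as in Lemma 2 and let $\epsilon_j$ be the sign of $\operatorname{Re}z_j$. Then $\mathbb E[z_j\mid\epsilon_j]=\gamma\epsilon_j$, where $\gamma=\mathbb E|\operatorname{Re}z_j|>1/2$.

By the exchange symmetry of Step 2, multiplying each $D_\theta$ by $\prod_{j\in A_\theta}\epsilon_j$ does not change the second factor in (8). By Jensen's inequality, that factor can only increase if we then replace $F_u$ by

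$$
F_u^z=\mathbb E_\pi\big[a_\theta(u)c_\theta D_\theta\gamma^{-|A_\theta|}z_{A_\theta}\big].
$$

Put

$$
\mathcal D=\max_{|V|\le kb}\mathbb E_\pi[w_\theta\mathbf 1\{A_\theta\subseteq V\}].
$$

Apply Lemma 2 to the active $\theta$, with weights $\pi(\theta)w_\theta$. As $D_\theta^2/w_\theta\le w_\theta$, it gives $(\mathbb E_z|F_u^z|^{2b})^{1/b}\le4^kc_0^2W_u\mathcal D$. There are at most $2^b$ values of $u$, so

$$
\mathbb E_z\max_u\frac{|F_u^z|^2}{W_u}\le\Big(\sum_u\frac{\mathbb E_z|F_u^z|^{2b}}{W_u^b}\Big)^{1/b}\le2\cdot4^kc_0^2\,\mathcal D. \tag{10}
$$

*Step 5: the maximizer is a shortlist.* Let $V$ be the first maximizer in the definition of $\mathcal D$, in a fixed ordering of sets. A machine can compute $V$ from $Z$ by drawing the labels and $Z'$ privately. Thus $V$ is a shortlist of size $kb$.

The set $V$ is invariant under the exchanges of Step 2. It also does not depend on columns that are neither kept nor marked. For fixed labels and active $\theta$, these two facts give, in turn,

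$$
\mathbb E_0[w_\theta\mathbf 1\{A_\theta\subseteq V\}]
=2^{|A_\theta|}\,\mathbb E_0[L_{\theta,A_\theta\cup B_\theta}(Z)\mathbf 1\{A_\theta\subseteq V\}]
=2^{|A_\theta|}\,\mathbb P_\theta(A_\theta\subseteq V).
$$

Since $A_\theta$ is informative, averaging over $\theta$ and the labels yields $\mathbb E\mathcal D\le2^kp$.

Combining this with (7)–(10),

$$
\big(\mathbb E_\pi h^2(\mu_\theta,\mu_0)\big)^2\le12\cdot16^kc_0^2\,Gp=3(8K)^{2k+2}\,Gp .
$$

Taking the supremum over $m$ gives $G^2\le3(8K)^{2k+2}Gp$, which proves the lemma. ∎

**Proof of Lemma 4.** (a) Run the tests with independent coins and put those that fire in random order. Take the columns read by the first $b$ of them. If there are more than $b$ such columns, keep a uniform $b$-subset.

Let $N$ count the firing tests that avoid $S'_\theta$. Given $Z_0$, it has mean at most $b$ and is independent of the distinguished test. So with probability at least $\gamma/2$, that test fires and $N\le2b$. Given this, with probability at least $b/(2b+1)\ge1/3$, fewer than $b$ of those $N$ tests precede it. One of the first $b$ firing tests then reads a column of $S'_\theta$. This column is kept with probability at least $1/K$.

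(b) We may assume that all $\varepsilon_A<1$. Let $t=|S'_\theta|$ and take $t$ disjoint blocks in $[d]\setminus J$, each of size $m=\lfloor(d-|J|)/K\rfloor\ge d/(3K)$. Move each variable of $S'_\theta$ to a uniform position in its own block. This defines a prior on $\Theta(J,R_\theta^J)$.

For a placement $T$, let $L_T$ be its likelihood ratio and $L_{T,A}$ the marginal ratio of the variables in $A$. Let $\Lambda_A$ be as in (4) with $\varepsilon=\varepsilon_A$, and put

$$
\tilde L_T=L_T\mathbf 1\{L_{T,A}\le\Lambda_A\text{ for all }A\ne\emptyset\},\qquad U_j=m^{-t}\sum_{T\ni j}\tilde L_T .
$$

An informative shortlist must meet $T$. By (4), it does so with average probability at most

$$
\sum_A\Gamma_{\theta,J,A}(\varepsilon_A)+b\,\mathbb E_0\max_jU_j .
$$

Let $l=\lceil\ln d\rceil$ and expand $U_j^l$ as a sum over $l$ placements. Condition on $Z_0$, on $Z_j$ and on the columns of the earlier placements. Suppose the last placement shares with these columns exactly the variables in $A\ne\emptyset$. There are at most $l^{|A|}m^{t-|A|}$ such placements. For each, the conditional mean of $\tilde L_T$ is at most $L_{T,A}\mathbf 1\{L_{T,A}\le\Lambda_A\}\le\Lambda_A$. Iterating,

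$$
\mathbb E_0[U_j^l\mid Z_0]\le\Big(\sum_A(l/m)^{|A|}\Lambda_A\Big)^l .
$$

Since $d^{1/l}\le e$ and $b(l/m)^{|A|}\le\varepsilon_A$, we get $b\,\mathbb E_0\max_jU_j\le e\sum_A\varepsilon_A\mathbb E\Lambda_A$. The claim follows from (4) and $1+e\le4$. ∎

**Proof of Lemma 5.** Write $\lambda=1-1/\alpha$ and $\phi(\lambda)=\lambda I_\alpha$, with $\phi(0)=0$. Let $\|L\|_\alpha$ be the norm of the $n$-sample likelihood ratio under the null, conditional on $Z_0$. Then $\mathbb E\|L\|_\alpha=e^{n\phi(\lambda)}$. Hölder's inequality gives (a), and hence shows that the limit in (b) is at least the stated supremum.

Products of tests give $\Gamma_{n+n'}(\varepsilon\varepsilon')\ge\Gamma_n(\varepsilon)\Gamma_{n'}(\varepsilon')$. By Fekete's lemma,

$$
\mathcal E(x)=\lim_n-n^{-1}\ln\Gamma_n(e^{-nx})
$$

exists for $x\ge0$ and equals the infimum over $n$. The functions in this limit are nondecreasing and 1-Lipschitz, since $\Gamma_n$ is nondecreasing and concave. So $\mathcal E(x)$ is also the limit in (b). The product inequality shows that $\mathcal E$ is convex, and $\mathcal E(0)=0$.

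Let $\lambda\in[0,1]$ be a subgradient of $\mathcal E$ at $x$. If $\lambda=0$, then $\mathcal E(x)=0$ and we are done. Otherwise, for all $n$ and $\varepsilon\le1$,

$$
\Gamma_n(\varepsilon)\le\varepsilon^\lambda e^{n(\lambda x-\mathcal E(x))}.
$$

On $[2^{-i},2^{1-i}]$ we have $L^*\le2^i\int_0^{2^{-i}}L^*$. For $0<\lambda'<\lambda$, the triangle inequality over these intervals gives

$$
e^{n\phi(\lambda')}\le\sum_{i\ge1}2^{i\lambda'}\Gamma_n(2^{-i})\le\frac{e^{n(\lambda x-\mathcal E(x))}}{2^{\lambda-\lambda'}-1}.
$$

Letting $n\to\infty$ yields $\mathcal E(x)\le\lambda'x-\phi(\lambda')+(\lambda-\lambda')x$. Now let $\lambda'\uparrow\lambda$. ∎

**Proof of Lemma 6.** For $g\ge0$, let $\|g\|_x$ be the sum of the $b$ largest values $g(x_u)$, and define $\|g\|_y$ likewise. Let $\|g\|_\mu=N\sup_f\int fg\,d\mu$, with $f$ as in the statement. Then

$$
\|g\|_x=\int_0^\infty\min\big(b,\#\{u:g(x_u)>t\}\big)dt,\qquad
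\|g\|_\mu=\int_0^\infty\min\big(b,N\mu(g>t)\big)dt .
$$

We use that a sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{S-2\mathbb ES}\le1$ and $\Pr(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$.

Fix the $y_v$ and put $g_V=\sum_{v\in V}\psi(\cdot,y_v)$. We claim that there is a random $\zeta\ge0$ with mean at most 1 such that, simultaneously for all $V\subseteq[N]$,

$$
\|g_V\|_x\le16\|g_V\|_\mu+C(b+|V|)\ln^3N+\zeta . \tag{11}
$$

Let $t_0=32\ln N$ and $F_{V'}=\{g_{V'}>t_0/2\}$. Since $\sum_{V'\subseteq[N]}N^{-|V'|-3}\le N^{-2}$, with probability at least $1-N^{-2}$ every $V'$ satisfies

$$
\#\{u:x_u\in F_{V'}\}\le2N\mu(F_{V'})+(|V'|+3)\ln N .
$$

Set $\zeta=0$ on this event and $\zeta=N^2$ off it, where (11) is then trivial.

Given $V$ and $t\ge t_0$, form $V'$ by keeping each element of $V$ with probability $t_0/t$. A point with $g_V>t$ lies outside $F_{V'}$ with probability at most $N^{-4}$. A point with $g_V\le t/8$ lies inside it with probability at most $N^{-8}$. By Markov's inequality and a union bound, some $V'$ has all three of the following properties:

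- $|V'|\le2|V|t_0/t$;
- $F_{V'}$ contains every $x_u$ with $g_V(x_u)>t$;
- $\mu(F_{V'})\le\mu(g_V>t/8)+1/N$.

Hence, on the event above,

$$
\#\{u:g_V(x_u)>t\}\le2N\mu(g_V>t/8)+2+(2|V|t_0/t+3)\ln N .
$$

Take the minimum with $b$ and integrate over $t_0\le t\le|V|$. Together with the bound $b$ for $t<t_0$, this proves (11).

By (11), the expectation in the lemma is at most $16\,\mathbb E\max_{|V|\le b}\|g_V\|_\mu+Cb\ln^3N$. Exchanging the two maximizations,

$$
\max_{|V|\le b}\|g_V\|_\mu=\max_f\|\bar g_f\|_y,\qquad \bar g_f=N\int\psi(x,\cdot)f(x)\,d\mu(x).
$$

Take a maximizing $f$, which depends on the $y_v$. Draw fresh points $x'_1,\dots,x'_N$ from $\mu$, put $u$ in a set $U$ with probability $f(x'_u)$, and let $g'=\sum_{u\in U}\psi(x'_u,\cdot)$. Given the $y_v$, we have $\mathbb Eg'=\bar g_f$ and $\mathbb E|U|\le b$.

Inequality (11), with the two arguments exchanged, holds for all subsets of the $x'_u$ at once, and so applies to $U$. With Jensen's inequality it gives

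$$
\mathbb E\|\bar g_f\|_y\le\mathbb E\|g'\|_y\le16\,\mathbb E\|g'\|_\mu+Cb\ln^3N .
$$

Finally, $\mathbb E(g'-2\bar g_f-\ln N)_+\le1/N$ at every point, and $\|\bar g_f\|_\mu\le N^2B$. Therefore $\mathbb E\|g'\|_\mu\le2N^2B+b\ln N+1$. ∎
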